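# On the Epoch Requirement of Horizon-free Without-replacement SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn and Sra gave a step-size schedule for without-replacement SGD that does not depend on the number of epochs $K$. Its last iterate has a guarantee at every $K\ge1$, with constants that are large powers of the condition number $\kappa$. We determine how far such horizon-free guarantees can be improved for strongly convex quadratic costs with $n$ components.

Suppose the worst-case expected objective gap must stay a factor $\gamma\ge1+\log\kappa$ below the with-replacement rate from some epoch onward. The earliest possible such epoch is $\Theta(\kappa^{1/3}\sqrt\gamma)$. We also find the smallest constant in a bound of order $1/(nK^p)$ valid for all $K$. It is $\Theta(\kappa^{p(p-1)/3})$ for the objective gap ($1<p\le3$) and $\Theta(\kappa^{p(p-2)/3})$ for the squared distance ($2<p\le3$).

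The lower bounds hold for every $n\ge2$ and every predetermined sequence of real step sizes. The matching upper bounds hold for components with a common Hessian when $n\gtrsim\kappa\log\kappa$. For $n\gtrsim\kappa^4$, the error bounds extend to smooth convex components with a quadratic average and bounded gradients along the iterates, with an additional term $\mathrm{poly}(\kappa)/(nK)^2$.

## 1 Introduction

Without-replacement SGD, also called random reshuffling, minimizes
$$F(x)=\frac1n\sum_{i=1}^nf_i(x)$$
by passing repeatedly through the components, each time in a fresh random order. For strongly convex $F$, sampling with replacement gives error $O(1/(nK))$ after $K$ passes, or epochs. When $F$ is quadratic, reshuffling improves this to $1/(nK)^2+1/(nK^3)$ up to logarithms, once $K$ exceeds a power of $\kappa$ [GOP21, HS19, RGP20]. For constant step sizes this rate is optimal [SS20]. Moreover, no constant step size gains more than a constant factor in the objective gap until $K$ is of order $\kappa$ [SS21].

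Ahn and Sra [AS20] removed the logarithms and the condition on $K$ by letting the step size decrease. Their schedule is *horizon-free*: a single run satisfies the bound at the end of every epoch. However, their coefficient of $1/(nK^3)$ is $O(\kappa^6)$, and the lower bounds they compare against assume a constant step. Ahn, Yun, and Sra [AYS20] point out this mismatch and ask for lower bounds with varying steps. The lower bounds for this setting in the recent survey [Emm27] are still all for constant steps. Two questions remain:

- After how many epochs can a horizon-free schedule get ahead of the with-replacement rate and stay ahead?
- What dependence on $\kappa$ is unavoidable in a guarantee that holds for all $K$?

We answer both for quadratic costs.

| Step sizes | Epochs needed to gain a factor $\gamma$ | Source |
|---|---|---|
| Constant, tuned to $K$ | $\Omega(\kappa\sqrt\gamma)$ | [SS21] |
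| Schedule of [AS20], gain at all later epochs | $\Omega(\kappa)$ | Section 3 |
| **Best schedule, gain at all later epochs** | $\Theta(\kappa^{1/3}\sqrt\gamma)$ | Theorem 1 |
| Best schedule, gain at one known epoch | $\Theta(\sqrt\gamma)$ | Propositions 1 and 2 |

*Table 1. Gain in the objective gap over the with-replacement rate, for $\gamma\ge C\log\kappa$ and $n\ge C\kappa\log\kappa$. The upper bounds shown are for quadratic components with a common Hessian.*

### 1.1 Summary of the main results

Theorem 1 gives the threshold $\kappa^{1/3}$ in Table 1. Theorem 2 gives the best constant for polynomial rates in $K$. For squared distance, the measure used in [AS20], the coefficient $\kappa^6$ can be lowered to $\kappa$ and no further, once $n$ exceeds a fixed power of $\kappa$. For the objective gap the corresponding coefficient is $\kappa^2$.

The lower bounds rest on an algebraic fact: no choice of steps within an epoch cancels the noise at two curvatures at once (Lemma 1). Long, negative, and non-monotone steps are all covered. The upper bounds use a schedule that decays like $1/k$, drops to a long plateau, and then resumes its decay. For $p<3$ in the ranges above, it is better than the schedule of [AS20] by a power of $\kappa$.

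### 1.2 Other related work

The closest result is that of Ge, Kakade, Kidambi, and Netrapalli [GKKN19]. For least squares with independent samples and stable steps, they show that the last iterate is infinitely often a factor $\kappa/\log\kappa$ above the statistical rate. We borrow their idea of playing a high curvature against a low one. Jain, Nagaraj, and Netrapalli [JNN19] prove horizon-free obstructions for nonsmooth problems.

For reshuffling, HaoChen and Sra [HS19] use common-Hessian quadratics to show that varying the steps cannot beat the with-replacement order in a single epoch. Our hard instances are of the same type as theirs and those of [SS20, SS21]. Cha, Lee, and Yun [CLY23] give constant-step lower bounds for non-quadratic costs. Li [Li26] extends the all-epoch upper bound of [AYS20] to costs with Hölder Hessians. Annealing toward a known horizon is standard practice [LH17], and the first phase of our schedule is of this kind.

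### 1.3 Problem setup and notation

Fix $n\ge2$ and $G,L,\mu>0$ with $\kappa=L/\mu\ge2$. A *schedule* is an infinite sequence of real numbers $\eta_1,\eta_2,\dots$. It may depend on these parameters, but not on the instance or the permutations. The algorithm is
$$x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),$$
where each block of $n$ indices is an independent uniform permutation. The output of epoch $k$ is $y_k=x_{nk}$. The *mass* of that epoch is
$$h_k=\mu\sum_{n(k-1)<t\le nk}|\eta_t|.$$

**Definition 1.** The class $\mathcal Q$ consists of the instances $(f_1,\dots,f_n,x_0)$, in any dimension, such that:

- each $f_i$ is convex and $L$-smooth;
- $F$ is quadratic with Hessian $A\succeq\mu I$ and minimizer $x^*$;
- $\|\nabla f_i\|\le G$ at $x^*$, at $x_0$, and at every point reachable from $x_0$ by component gradient steps of sizes in $[0,1/L]$.

The subclass $\mathcal Q_0$ consists of the instances in which every $f_i$ is quadratic with Hessian $A$.

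The class $\mathcal Q$ is the setting of [AS20, Theorem 2] with the gradient bound localized, since a global bound is incompatible with strong convexity.

**Definition 2.** For a schedule, a class, and $q\in\{1,2\}$, the normalized worst-case error is
$$\Delta_K=\sup\ \frac{n\mu^2}{G^2}\,\mathbb E\big\langle y_K-x^*,(A/\mu)^{2-q}(y_K-x^*)\big\rangle .$$

Thus $q=1$ measures the objective gap and $q=2$ the squared distance. The with-replacement rate corresponds to $\Delta_K\asymp1/K$. Throughout,
$$\beta=\kappa^{1-q/3}.$$
The symbols $c,C,\lesssim,\gtrsim$ involve only positive absolute constants. Lower bounds are proved on $\mathcal Q_0$ and therefore hold on $\mathcal Q$.

## 2 Preliminaries: the noise left by one epoch

Consider an epoch with steps $\eta_1,\dots,\eta_n$. For a curvature $\lambda>0$, define
$$\omega_t(\lambda)=\eta_t\prod_{s=t+1}^n(1-\lambda\eta_s),\qquad V(\lambda)=\sum_{t=1}^n\big(\omega_t(\lambda)-\bar\omega(\lambda)\big)^2,$$
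where $\bar\omega$ is the mean weight. Let $\xi_1,\dots,\xi_n$ be reals with sum zero, and let $\pi$ be a uniform permutation. For $s\ne t$ we have $\mathbb E\,\xi_{\pi(s)}\xi_{\pi(t)}=-\sum_i\xi_i^2/(n(n-1))$. Hence
$$\mathbb E\Big(\sum_t\omega_t(\lambda)\xi_{\pi(t)}\Big)^2=\frac{\sum_i\xi_i^2}{n-1}\,V(\lambda).\tag{2.1}$$

The steps $\eta_t=1/(\lambda(t+t_0))$ give $V(\lambda)=0$. Varying steps can therefore cancel the noise at one curvature exactly. The next lemma rules this out for two.

**Lemma 1.** *Let $c_0=26^{-4}$. For all $n\ge2$, all real $\eta_1,\dots,\eta_n$, and all $\lambda>0$,*
$$n\lambda^2\big(V(\lambda)+V(2\lambda)\big)\ \ge\ c_0\min\Big\{1,\ \lambda\sum_t|\eta_t|\Big\}^4 .$$

The proof is in Section 7.1.

Choose $\xi_i\in\{-1,1\}$ with sum zero, except that one $\xi_i$ is $0$ if $n$ is odd. For $r\in[1,\kappa]$, consider the one-dimensional instance
$$f_i(x)=\frac{r\mu}2x^2-\frac G2\xi_ix,\qquad x_0=\frac G{2r\mu}.$$
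Steps in $[0,1/L]$ preserve the interval $[-x_0,x_0]$, on which $|f_i'|\le G$. So the instance lies in $\mathcal Q_0$.

For an arbitrary schedule, let $d_k(r)=4n\mu^2G^{-2}\,\mathbb Ey_k^2$ on this instance. Epoch $k$ multiplies $y_{k-1}$ by $\prod_t(1-r\mu\eta_t)$ and adds independent centered noise. The square of the product is at least $(1-rh_k)_+^2$. For $1\le r\le\kappa/2$, put $D_k(r)=d_k(r)+d_k(2r)$. Since $\sum_i\xi_i^2\ge n-1$, equation (2.1) and Lemma 1 give
$$D_k(r)\ \ge\ (1-4rh_k)_+\,D_{k-1}(r)+c_0\,r^{-2}\min\{1,rh_k\}^4 .\tag{2.2}$$
By Definition 2,
$$r^{2-q}D_k(r)\le8\Delta_k.\tag{2.3}$$

## 3 Limitations of step sizes of order $1/k$

Taking $r=\kappa/2$ in (2.2) and (2.3) shows that
$$h_k\ge2/\kappa\quad\Longrightarrow\quad\Delta_k\gtrsim\kappa^{-q}.$$
The schedule of [AS20] has $h_k\ge2\alpha n/(\alpha\kappa+nk)$ for a constant $\alpha>2$. If $n\ge\alpha\kappa$, then $h_k\ge1/k$, so the implication applies at $k=\lfloor\kappa/2\rfloor$.

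At that epoch, the objective gap is still at least a constant times the with-replacement rate. Also, any bound $\Delta_K\le M/K^p$ for this schedule, with $p\le3$, must have $M\gtrsim\kappa^{p-q}$.

To do better, a schedule must reduce its steps well before epoch $\kappa$. This slows progress at low curvature, and the next section quantifies the cost.

## 4 A converse to Chung-type bounds

Chung's lemma, the main tool of [AS20], turns a step-size sequence into an error bound. We argue in the opposite direction. An error bound limits the step sizes, and these in turn limit how fast the error can fall.

**Proposition 1.** *Let $b_0=c_0/8^5$ and $1\le J\le K$. Suppose a real schedule satisfies $\Delta_k\le B_k$ on $\mathcal Q_0$ for $J<k\le K$, where $b_0\ge B_{J+1}\ge\dots\ge B_K>0$. Then*
$$J^3\Delta_K\ \ge\ c\,\exp\Big(-C\sum_{k=J+1}^K\big(B_k^{1/q}+B_k^{1/3}/\beta\big)\Big).\tag{4.1}$$
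*In particular, taking $J=K$, every real schedule has $\Delta_K\gtrsim K^{-3}$.*

*Proof.* **Step 1: the error at epoch $J$.** We claim that $D_J(1)\gtrsim J^{-3}$. If $\sum_{k\le J}h_k\le1/8$, then (2.2) gives $D_J(1)\ge D_0(1)/2\ge1$.

Otherwise, let $j$ be the largest index with $\sum_{k=j}^Jh_k>1/8$. Then $\prod_{k=j+1}^J(1-4h_k)\ge1/2$. By (2.2) and Hölder's inequality,
$$D_J(1)\ge\frac{c_0}2\sum_{k=j}^J\min\{1,h_k\}^4\ge\frac{c_0}{2\cdot8^4J^3}.$$

**Step 2: the mass after epoch $J$.** In this step all indices lie in $(J,K]$, and $S=\sum h_k$. Taking $r=1$ in (2.2) and (2.3) gives $c_0\min\{1,h_k\}^4\le8b_0$, so $h_k\le1/8$. We split the epochs into three types.

The first type has $h_k\ge2/\kappa$. Here $r=1/h_k$ is admissible and gives $c_0h_k^q\le8B_k$. Thus $h_k\lesssim B_k^{1/q}$.

Now fix $r=\kappa/2$. The second type has $h_k<2/\kappa$ and $c_0r^{3-q}h_k^3<64B_k$. For these epochs, $h_k\lesssim B_k^{1/3}/\beta$.

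Let $\mathcal T$ be the set of remaining epochs. Put $v_J=0$ and $v_k=r^{2-q}D_k(r)/(8B_k)\in[0,1]$. Since $B_k$ is nonincreasing, (2.2) gives
$$v_k\ge v_{k-1}-4rh_k+8rh_k\mathbf 1\{k\in\mathcal T\}.$$
Summing and using $r\ge1$ yields $\sum_{k\in\mathcal T}h_k\le1/8+S/2$. Adding the three types, we obtain
$$S\le\frac14+C\sum_k\big(B_k^{1/q}+B_k^{1/3}/\beta\big).$$

**Step 3: the error at epoch $K$.** For $h\le1/8$ we have $1-4h\ge e^{-8h}$. Therefore $8\Delta_K\ge D_K(1)\ge e^{-8S}D_J(1)$, and (4.1) follows. ∎

## 5 A schedule with a plateau

Proposition 1 suggests what a good schedule should do. It should reach error $N^{-3}$ by some epoch $N$. It should then move very little until epoch $\beta N$, when masses of order $1/k$ no longer raise the error above that level.

Fix integers $N\ge1$ and $n_0\in\{0,\lfloor n/2\rfloor\}$. In the first epoch use
$$\eta_t=\frac1{L+\mu(t-n_0)_+}.\tag{5.1}$$
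In epoch $k\ge2$ use the constant step $h_k/(\mu n)$, where
$$h_k=h_k'+h_k'',\qquad h_k'=\frac4k\Big(1-\frac kN\Big)_+^3,\qquad h_k''=\frac4{k+\beta N}.\tag{5.2}$$
As in [AS20], the step varies inside the first epoch only. For $k\ge2$ we have $h_k\le4$, so all steps lie in $(0,1/L]$ when $n\ge4\kappa$. Define
$$m_K=\min\{K,N\}+K/\beta .$$

**Proposition 2.**

*(a) If $n\ge C\kappa\log\kappa$ and $n_0=\lfloor n/2\rfloor$, then on $\mathcal Q_0$,*
$$\Delta_K\lesssim m_K^{-q}\quad(K\ge1),\qquad\Delta_K\lesssim m_K^{-3}\quad(K\ge N).$$

*(b) If $n\ge C\kappa^4$ and $n_0=0$, the same bounds hold on $\mathcal Q$ with $\kappa^{4-q}/(nm_K^2)$ added to their right-hand sides.*

Part (a) is proved in Section 7.2 and part (b) in Appendix A.

## 6 Tight horizon-free guarantees

### 6.1 Tight epoch requirement

**Theorem 1 (Epoch requirement).** *Let $q=1$ and $\gamma\ge1$. For an integer $J\ge1$, consider the guarantee*
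$$\Delta_K\le\frac1{\gamma K}\qquad\text{for all }K\ge J.\tag{6.1}$$

*(a) For every $n\ge2$, any real schedule satisfying (6.1) on $\mathcal Q_0$ has $J\ge c\sqrt\gamma\,\kappa^{1/3-C/\gamma}$. In particular, $J\gtrsim\sqrt\gamma\,\kappa^{1/3}$ if $\gamma\ge\log\kappa$.*

*(b) Some schedule with steps in $(0,1/L]$ satisfies (6.1) with $J\le C\sqrt\gamma\,\kappa^{1/3}$. This holds on $\mathcal Q_0$ if $n\ge C\kappa\log\kappa$, and on $\mathcal Q$ if $n\ge C\kappa^4\sqrt\gamma$.*

*Proof.* Here $\beta=\kappa^{2/3}$.

(a) For $\gamma<1/b_0$, the claim follows from $J\ge1$ after adjusting $c$ and $C$. So let $\gamma\ge1/b_0$ and $K=\lceil\kappa\sqrt\gamma\rceil$. We may assume $J\le K$. With $B_k=1/(\gamma k)$,
$$\sum_{k=J+1}^KB_k\le\frac{\log K}\gamma\le\frac{\log\kappa}\gamma+1,\qquad\sum_{k=J+1}^K\frac{B_k^{1/3}}\beta\le\frac{3K^{2/3}}{2\gamma^{1/3}\kappa^{2/3}}\le3.$$
Proposition 1 gives $J^3\gtrsim\gamma K\kappa^{-C/\gamma}\ge\gamma^{3/2}\kappa^{1-C/\gamma}$.

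(b) For $K\ge N$ we have $m_K\ge N$ and $m_K\ge K/\beta$. So Proposition 2 gives $K\Delta_K\lesssim\kappa^{2/3}/N^2$ on $\mathcal Q_0$. On $\mathcal Q$ there is a further term $\kappa^{11/3}/(nN)$. Take $J=N=\lceil C\sqrt\gamma\,\kappa^{1/3}\rceil$ with $C$ large. ∎

### 6.2 Tight constants for polynomial rates

**Theorem 2 (Bounds valid at every epoch).** *Let $q\in\{1,2\}$ and $q<p\le3$.*

*(a) For every $n\ge2$, if a real schedule satisfies $\Delta_K\le M/K^p$ on $\mathcal Q_0$ for all $1\le K\le\kappa^2$, then*
$$M\ge c_{p,q}\,\kappa^{p(p-q)/3},$$
*where $c_{p,q}>0$ depends only on $p$ and $q$.*

*(b) If $n\ge C\kappa\log\kappa$, some schedule with steps in $(0,1/L]$ satisfies*
$$\Delta_K\lesssim\frac{\kappa^{p(p-q)/3}}{K^p}\qquad\text{for all }K\ge1$$
*on $\mathcal Q_0$. If $n\ge C\kappa^4$, the same holds on $\mathcal Q$ with the additional term $\kappa^{6-5q/3}/(nK^2)$.*

*Proof.* (a) Since $M\ge\Delta_1\gtrsim1$, we may assume $M\ge1$ at the cost of a constant factor. Set
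$$J=\big\lceil(M/b_0)^{1/(p-q)}\big\rceil,\qquad B_k=\frac{b_0J^{p-q}}{k^p}\ge\frac M{k^p},\qquad z=\big(J/\kappa^{p/3}\big)^{1-q/3}.$$
It suffices to bound $z$ below by a constant depending on $p$ and $q$. We may assume $J\le\kappa^{p/3}/2$, so that $z\le1$ and $\lceil\kappa\rceil J\le\kappa^2$. Using $z^3=J^{3-q}/\beta^p$, we get
$$J^3B_K\le z^3\Big(\frac{\beta J}K\Big)^p,\qquad\sum_{k>J}B_k^{1/q}\le\frac q{p-q},\qquad\frac{B_k^{1/3}}\beta\le z\,(\beta J)^{p/3-1}k^{-p/3}.$$

If $p<3$, take $K=\lceil\beta\rceil J$. The last expression sums over $J<k\le K$ to at most $6/(3-p)$. Then (4.1) bounds $z^3$ below, as required.

If $p=3$, take $K=\lceil\kappa\rceil J$. The sum is now at most $z\log\lceil\kappa\rceil$, and (4.1) gives
$$z^3\beta^3\gtrsim\lceil\kappa\rceil^{3-Cz}.$$
Either $Cz>1$, or $z^3\gtrsim\kappa^2/\beta^3\ge1$.

(b) Apply Proposition 2 with $N=\lceil\kappa^{p/3}\rceil$. For $K\le N$,
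$$K^pm_K^{-q}\le N^{p-q}\lesssim\kappa^{p(p-q)/3}.$$
For $K\ge N$ we have $m_K^3\ge N^{3-p}(K/\beta)^p$, and so
$$K^pm_K^{-3}\le\beta^pN^{p-3}\le\kappa^{p(p-q)/3}.$$
The additional term on $\mathcal Q$ follows from $m_K\ge K/\beta$. ∎

To compare with [AS20], take $q=2$ and $p=3$. On $\mathcal Q$, for $n\ge C\kappa^4$ and all $K\ge1$, we obtain
$$\mathbb E\|y_K-x^*\|^2\lesssim\frac{G^2}{\mu^2}\Big(\frac\kappa{nK^3}+\frac{\kappa^{8/3}}{(nK)^2}\Big).$$
The corresponding coefficients in [AS20], which has no condition on $n$, are $O(\kappa^6)$ and $O(\kappa^4)$.

If $n\ge\kappa^7$, the additional term in Theorem 2(b) is at most $K^{-3}$ for $K\le\kappa^2$. Part (a) then shows that allowing this term cannot reduce the power of $\kappa$ in the main term.

## 7 Proofs of Lemma 1 and Proposition 2(a)

### 7.1 Proof of Lemma 1

Replacing $\eta_t$ by $\lambda\eta_t$, we may assume $\lambda=1$. Define $\epsilon\ge0$ by $\epsilon^2=n(V(1)+V(2))$. We must show that $\min\{1,\sum_t|\eta_t|\}\le26\sqrt\epsilon$, so we may assume $\sqrt\epsilon\le1/26$.

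Write $u_t=\omega_t(1)$ and $u_t'=\omega_t(2)$, with tail sums $U_t=\sum_{s>t}u_s$ and $U_t'=\sum_{s>t}u_s'$. Telescoping the products gives
$$u_t=\eta_t(1-U_t),\qquad u_t'=\eta_t(1-2U_t').$$
Hence $u_t(1-2U_t')=u_t'(1-U_t)$, that is,
$$u_t-u_t'=2u_tU_t'-u_t'U_t.\tag{7.1}$$
If both weight sequences were nonzero constants, the left side would be constant in $t$ and the right side would not. We now make this quantitative.

Let $a=\sum_tu_t$, $a'=\sum_tu_t'$, and $b=\max\{|a|,|a'|\}$. By Cauchy–Schwarz,
$$\sum_t\Big|u_t-\frac an\Big|\le\epsilon,\qquad\text{and hence}\qquad\Big|U_t-\frac{a(n-t)}n\Big|\le\epsilon .$$
The same holds for the primed quantities. It follows that
$$\sum_t\Big|u_tU_t'-\frac{aa'(n-t)}{n^2}\Big|\le\epsilon(b+\epsilon)+b\epsilon\le\epsilon(2b+1),$$
and likewise with $u_t'U_t$ in place of $u_tU_t'$. Substituting into (7.1),
$$\sum_t\Big|\frac{a-a'}n-\frac{aa'(n-t)}{n^2}\Big|\le E:=6\epsilon(1+b).\tag{7.2}$$

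Compare the terms $t$ and $n+1-t$ in (7.2). Since $\sum_t|n+1-2t|=\lfloor n^2/2\rfloor\ge n^2/3$, we get $|aa'|\le6E$. Summing the terms without absolute values gives $|a-a'|\le E+|aa'|/2\le4E$. Therefore
$$b^2\le|aa'|+b\,|a-a'|\le36\,\epsilon\,(1+b)^2 .$$
As $6\sqrt\epsilon\le1/2$, this implies $b\le12\sqrt\epsilon$. Thus
$$\sum_t|u_t|\le b+\epsilon\le13\sqrt\epsilon\le\frac12.$$
So $1-U_t\ge1/2$ for every $t$, and $\sum_t|\eta_t|\le2\sum_t|u_t|\le26\sqrt\epsilon$. ∎

### 7.2 Proof of Proposition 2(a)

Translate so that $x^*=0$, and let $g_i=\nabla f_i(0)$. For any instance in $\mathcal Q$, define the linear process
$$z_0=x_0,\qquad z_t=(I-\eta_tA)z_{t-1}-\eta_tg_{i_t}.$$
On $\mathcal Q_0$ it coincides with $x_t$. Let $\Lambda_K$ be the normalized error of $z_{nK}$, as in Definition 2. We bound $\Lambda_K$ under the hypotheses of either part of the proposition.

Work in an eigenbasis of $A$, with eigenvalues $\lambda=r\mu$ and $1\le r\le\kappa$. The noises of different epochs are independent and centered. By (2.1), an epoch adds variance at most $2\sigma^2V(\lambda)$ to a coordinate, where $\sigma^2$ is the mean square of that coordinate of the $g_i$. These values of $\sigma^2$ sum to at most $G^2$. Also $\sum_t\lambda\omega_t(\lambda)\le1$, so
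$$V(\lambda)\le\max_t\omega_t(\lambda)/\lambda.\tag{7.3}$$

**The first epoch.** With $\eta_0=1/L$, the steps (5.1) satisfy
$$1-\mu\eta_t\le\eta_t/\eta_{t-1}.\tag{7.4}$$
Thus $\omega_t(\lambda)\le\eta_n\le2/(\mu n)$. By (7.3), the noise contributes $O(1)$ to $\Lambda_1$.

Since $\|Ax_0\|\le G$, the initial point contributes at most $n\prod_{t\le n}(1-\mu\eta_t)^2$. This is at most $ne^{-(n-1)/\kappa}$ if $n_0=\lfloor n/2\rfloor$, and at most $\kappa^2/n$ if $n_0=0$. In both cases $\Lambda_1\lesssim1$.

**Later epochs.** For a constant step $\eta$ we have (7.3), and also
$$V(\lambda)\le\sum_t(\eta-\omega_t(\lambda))^2\le n\eta^2(\lambda n\eta)^2.$$
Write $S(k,K)=\sum_{k<j\le K}h_j$, and define $S'$ and $S''$ in the same way from $h'$ and $h''$. Then
$$\Lambda_K\lesssim e^{-2S(1,K)}+\max_{1\le r\le\kappa}\sum_{k=2}^KI_r(h_k)\,e^{-2rS(k,K)},\qquad I_r(h)=r^{1-q}h\min\{1,(rh)^3\}.\tag{7.5}$$

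We use three facts. First, $h_j'\ge4/j-12/N$ for $j\le N$, so $e^{-S'(k,K)}\lesssim(k/K)^4$ when $k\le K\le N$. Similarly, $e^{-S''(k,K)}\lesssim\big((k+\beta N)/(K+\beta N)\big)^4$ for all $k\le K$. Splitting at $N$ gives the first bound below, and the second is immediate from (5.2):
$$e^{-S(k,K)}\lesssim(m_k/m_K)^4\quad(1\le k\le K),\qquad h_k\lesssim1/m_k\quad(k\ge2).\tag{7.6}$$
Second, since $r^{3-q}\le\beta^3$,
$$I_r(h)\le\min\{1,rh\}\cdot\min\{h^q,\beta^3h^3\}.\tag{7.7}$$
Third, $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$, so telescoping gives
$$\sum_{k\le K}\min\{1,rh_k\}\,e^{-rS(k,K)}\le2.\tag{7.8}$$
This holds for every $r>0$, and also with $(h'',S'')$ in place of $(h,S)$.

In (7.5), use $e^{-2rS}\le e^{-rS}e^{-S}$. The three facts give
$$\Lambda_K\lesssim m_K^{-4}+\max_{2\le k\le K}h_k^q\,e^{-S(k,K)}\lesssim m_K^{-q}.\tag{7.9}$$
This is the first claim. Its proof used only $\beta\ge1$, so it holds for both error measures under either choice of $\beta$.

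**The bound for $K\ge N$.** Since $I_r(h'+h'')\le16\,(I_r(h')+I_r(h''))$, we can treat the two parts of the mass separately. By (7.7) and (7.8), the contribution of $h''$ to (7.5) is at most a constant times
$$\max_{k\le K}\ \beta^3(h_k'')^3e^{-S''(k,K)}\lesssim\frac{\beta^3}{(K+\beta N)^3}=m_K^{-3}.$$

For $h'$, only the epochs $2\le k<N$ contribute. Put $s=S'(k,N)$. Then
$$h_k'+s\ge\frac4N\sum_{j=k}^N\Big(1-\frac jN\Big)^3\ge\Big(1-\frac kN\Big)^4 .$$
Because $x^3e^{-x}$ is bounded on $[0,\infty)$, uniformly in $r\ge1$ we have
$$I_r(h_k')\,e^{-rs}\lesssim h_k'\min\{1,(h_k'/s)^3\}\lesssim\frac{(h_k')^4}{(h_k'+s)^3}\lesssim k^{-4},$$
where the minimum is $1$ if $s=0$. The remaining factor in (7.5) is at most $e^{-S(k,K)}\lesssim k^4/m_K^4$. So $h'$ contributes $O(N/m_K^4)=O(m_K^{-3})$. Hence $\Lambda_K\lesssim m_K^{-3}$. ∎

## 8 Conclusion

On quadratic costs with sufficiently many components, varying the step size reduces the number of epochs needed to stay well ahead of the with-replacement rate. Its dependence on the condition number falls from $\kappa$ to $\kappa^{1/3}$, and no real step sizes reduce it further. The same obstruction determines the best constant for each rate $1/(nK^p)$ in Theorem 2.

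These results concern the last iterate under a predetermined schedule. They do not restrict methods that return an average or a stored checkpoint, or that adapt their steps to observed gradients. We have not optimized the condition $n\gtrsim\kappa^4$ or the coefficient of $1/(nK)^2$ on $\mathcal Q$, and we leave matching upper bounds for small $n$ open.

## References

- [AS20] K. Ahn and S. Sra. On tight convergence rates of without-replacement SGD. arXiv:2004.08657.
- [AYS20] K. Ahn, C. Yun, and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
- [CLY23] J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
- [Emm27] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.
- [FV18] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.
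- [GKKN19] R. Ge, S. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
- [GOP21] M. Gürbüzbalaban, A. Ozdaglar, and P. Parrilo. Why random reshuffling beats stochastic gradient descent. Mathematical Programming, 2021.
- [HS19] J. HaoChen and S. Sra. Random shuffling beats SGD after finite epochs. ICML, 2019.
- [JNN19] P. Jain, D. Nagaraj, and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.
- [LH17] I. Loshchilov and F. Hutter. SGDR: stochastic gradient descent with warm restarts. ICLR, 2017.
- [Li26] J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578.
- [NJN19] D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.
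- [RGP20] S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.
- [SS20] I. Safran and O. Shamir. How good is SGD with random shuffling? COLT, 2020.
- [SS21] I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.

## Appendix A: Details for general components

We prove Proposition 2(b), keeping the notation of Section 7.2. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and
$$\psi_j(x)=\nabla f_j(x)-g_j-Ax .$$
The maps $\psi_j$ sum to zero, vanish at $0$, and are $2L$-Lipschitz. They have norm at most $3G$ at reachable points. The remainder $R_t=x_t-z_t$ satisfies
$$R_0=0,\qquad R_t=(I-\eta_tA)R_{t-1}-\eta_t\psi_{i_t}(x_{t-1}).$$
The next lemma combines the swap coupling of [NJN19] with a permutation version of the second-moment argument of [FV18].

**Lemma 2.** *Consider one epoch with permutation $\pi$ and steps $\eta_1,\dots,\eta_n$ of sum $H$. Assume that all steps up to the end of this epoch lie in $[0,1/L]$. Let $X_i$ be the iterate before its $i$-th step, and let $\nu_i^2=\mathbb E\max_j\|\psi_j(X_i)\|^2$. For deterministic matrices with $\|W_i\|\le w$ and any $t\le n$,*
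$$\Big|\sum_{i\le t}W_i\psi_{\pi(i)}(X_i)\Big|_2\lesssim w\Big[\Big(\sum_{i\le t}\nu_i^2\Big)^{1/2}+\sum_{i\le t}\frac{\nu_i}{\sqrt{n-i+1}}+\frac{tLGH}n\Big].$$

*Proof.* The conditional mean of $\psi_{\pi(i)}(X_i)$ given the past is
$$\bar\psi_i=\frac1{n-i+1}\sum_{a\ge i}\psi_{\pi(a)}(X_i).$$
The martingale differences $\psi_{\pi(i)}(X_i)-\bar\psi_i$ account for the first term of the bound. With $\delta=4LGH/n$, it remains to show that
$$|\bar\psi_i|_2\lesssim\delta+\nu_i/\sqrt{n-i+1}.\tag{A.1}$$

Write $X_i=X(\pi)$, suppressing the earlier epochs. For $a\ge i$, composing $\pi$ with the transposition $(a\,j)$ changes at most one of the first $i-1$ steps, namely step $j$. Gradient steps of size at most $1/L$ on convex $L$-smooth functions are nonexpansive. Therefore
$$\|X(\pi\circ(a\,j))-X(\pi)\|\le2G\eta_j.\tag{A.2}$$
Define
$$Z_a=\frac1n\sum_{j=1}^n\psi_{\pi(a)}\big(X(\pi\circ(a\,j))\big).$$
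Then $\|Z_a-\psi_{\pi(a)}(X_i)\|\le\delta$. Also $|Z_a|_2\le\nu_i$, because each $\pi\circ(a\,j)$ is uniform.

Fix distinct $a,a'\ge i$. Let $j,j'$ be independent uniform positions, and put $\tau=(a\,j)$ and $\tau'=(a'\,j')$. Then
$$\mathbb E\langle Z_a,Z_{a'}\rangle=\mathbb E\big\langle\psi_{\pi(a)}(X(\pi\tau)),\ \psi_{\pi(a')}(X(\pi\tau'))\big\rangle .$$
Except with probability at most $3/n$, the sets $\{a,j\}$ and $\{a',j'\}$ are disjoint. In that case the measure-preserving substitution $\pi\mapsto\pi\tau\tau'$ turns the integrand into
$$Y=\big\langle\psi_{\pi(j)}(X(\pi\tau')),\ \psi_{\pi(j')}(X(\pi\tau))\big\rangle .$$
For any fixed $j,j'$, both integrands have expectation at most $\nu_i^2$ in absolute value. Thus $\mathbb E\langle Z_a,Z_{a'}\rangle\le\mathbb EY+6\nu_i^2/n$. Next,
$$\mathbb EY=\mathbb E\big\langle\psi_{\pi(j)}(X(\pi\tau'))-\psi_{\pi(j)}(X(\pi)),\ \ \psi_{\pi(j')}(X(\pi\tau))-\psi_{\pi(j')}(X(\pi))\big\rangle\le\delta^2 .$$
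The equality holds because each of the three added terms vanishes on averaging over $j$ or over $j'$, as $\sum_j\psi_j\equiv0$. The inequality follows from (A.2) and the independence of $j$ and $j'$.

The average of the $Z_a$ over $a\ge i$ therefore has second moment at most $\delta^2+7\nu_i^2/(n-i+1)$. This proves (A.1). ∎

**The first epoch.** Here $\eta_t=1/(L+\mu t)$ and $H\le(\log n)/\mu$. By (7.4), Lemma 2 applies to $R_t$ with $w=\eta_t$. We apply it twice.

First use $\nu_i\le3G$. Since $n\ge\kappa^4$,
$$|R_t|_2\lesssim\frac G\mu\Big(\frac1{\sqrt t}+\frac{\kappa\log n}n\Big)\lesssim\frac G{\mu\sqrt t}.$$
By (7.4) and (2.1), with the steps after $t$ set to zero, we also have $|z_t|_2\lesssim(G/\mu)(\kappa/t+1/\sqrt t)$. Consequently
$$\nu_{t+1}\le\min\{3G,\,2L|x_t|_2\}\lesssim G\min\Big\{1,\ \frac{\kappa^2}t+\frac\kappa{\sqrt t}\Big\}\lesssim\frac{\kappa G}{\sqrt t}.$$
So $\nu_i\lesssim\kappa G/\sqrt i$ for all $i$. Since $\sum_i(i(n-i+1))^{-1/2}\lesssim1$, a second application of the lemma gives
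$$|R_n|_2\lesssim\frac{\kappa G\log n}{\mu n}.\tag{A.3}$$

**Later epochs.** Measure norms in units of $G/(\mu\sqrt n)$. Let $\rho_k=|R_{nk}|_2$, and let $\rho_k^*$ be the maximum of $|R_t|_2$ over $n(k-1)\le t\le nk$. By (2.1) and (7.9) for squared distance, throughout epoch $k\ge2$,
$$|z_t|_2\lesssim1/m_{k-1}+h_k\lesssim1/m_k.$$
Apply Lemma 2 with $w=h_k/(\mu n)$ and $\nu_i\le2L|X_i|_2$. The part of $R_t$ generated during epoch $k$ then has norm at most
$$\theta h_k(\rho_k^*+1/m_k),\qquad\theta=C\kappa/\sqrt n .$$
The hypothesis on $n$ lets us assume $\theta\le e^{-4}/4$. Since $h_k\le4$, we get $\rho_k^*+1/m_k\le2(\rho_{k-1}+1/m_k)$. Hence
$$\rho_k\le(e^{-h_k}+2\theta h_k)\rho_{k-1}+\frac{2\theta h_k}{m_k}\le e^{-h_k/2}\rho_{k-1}+\frac{2\theta h_k}{m_k}.$$

By (7.6), $e^{-S(k,K)/4}\lesssim m_k/m_K$. By (7.8) with $r=1/4$, $\sum_{k=2}^Kh_ke^{-S(k,K)/4}\le8$. Unrolling the recursion from (A.3) therefore gives
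$$\rho_K\lesssim\frac{\theta\log n}{m_K^2}+\frac\theta{m_K}.$$
Finally, the normalized error of $y_K$ is at most
$$2\Lambda_K+2\kappa^{2-q}\rho_K^2\ \lesssim\ \Lambda_K+\frac{\kappa^3\log^2n}{n\,m_K^4}+\frac{\kappa^{4-q}}{n\,m_K^2}.$$
The middle term is $O(m_K^{-4})$ because $n\ge\kappa^4$. The bounds on $\Lambda_K$ from Section 7.2 complete the proof of Proposition 2(b). ∎
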